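# The cost of projection in Robbins–Monro algorithms: sharp pathwise rates

Claude

*Autonomous unpublished manuscript*

**Abstract/** For an unprojected Robbins–Monro (RM) algorithm with a strongly attracting solution, the error has the order $\delta_n$ of the accumulated noise. We show that projection onto a convex set can cost a square root. Let the mean field be strongly attracting and Lipschitz at the solution, and let $\delta_n$ dominate the stepsize and not decay too fast. We prove that the error is $o(\delta_n^{1/2})$ on every convex body, $O(\delta_n^{(1+\alpha)/2})$ for $C^{1,\alpha}$ constraints with independent active gradients, $O(\delta_n^{2/3})$ for a semidefiniteness constraint, and $O(\delta_n)$ in the plane. Examples in $R^3$, with an affine mean field and two-valued noise, show that the exponents below one are sharp. Their lower bounds hold for every ordering of the noise and all stepsizes in $[0,1]$. In this model, a nonincreasing sequence is such a lower bound on some convex body, up to a constant factor, if and only if it is square summable.

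## 1 Introduction

Consider the projected RM algorithm

$$\theta_{n+1}=\pi_G(\theta_n+a_nh(\theta_n)+v_n),\qquad \theta_0\in G, \tag{1}$$

where $\pi_G$ is the Euclidean projection onto $G\subset R^r$, $a_n$ is the stepsize and $v_n$ is the noise. Kushner and Clark [2] analyzed (1) for continuous $h$. Choo [1, Theorem 2] formulated a differential inclusion version for Borel $h$. His noise condition is that of [2]: sums of the $v_n$ over windows of bounded algorithmic time tend to zero. His condition on the constraint set is the following.

**(KC)** $G=\{q_1\le0,\dots,q_s\le0\}$ is bounded and convex, the $q_i$ are $C^1$, and the active gradients are linearly independent at each boundary point.

The message of [1] is that projected and unprojected algorithms can be treated alike. We ask whether this remains true for rates of convergence.

Let $\delta_n$ bound the windowed noise sums. Without projection, the error at a strongly attracting solution inherits the rate of these sums [3, Chapter 3]. Well-balanced noise therefore beats independent noise. For example, the cyclic incremental gradient method has error $O(1/n)$ on smooth strongly convex sums [4], compared with order $n^{-1/2}$ for independent sampling.

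With projection, the general tool is Tanaka's square root estimate for reflection in convex sets [5], which leads to an error $O(\delta_n^{1/2})$. The corresponding bound for projected incremental methods is $O(n^{-1/2})$ [6]. Reflection in a polyhedron is Lipschitz in its input [7]. Lipschitz dependence can fail along long trajectories, both for curved sets [8] and for convex gradient flows [9], but those examples do not concern the rate at a fixed solution.

Mishchenko, Khaled and Richtárik [10] observed that a proximal step at every iteration spoils the cancellation within a pass through the data. They take one such step per pass and obtain an error of order $1/n$, up to logarithms. For a fixed number of smooth strongly convex summands, the unconstrained lower bounds of [11] are also of order $1/n$ in distance. The slower lower bounds discussed in [12] use nonsmooth objectives. To our knowledge, it was not known whether the projection in (1) alone forces a slower rate.

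We show that it does, and determine by how much. Theorem 1 improves the general square root bound according to the shape of $G$. Theorem 2 gives matching examples. In one of them, $G\subset R^3$ satisfies (KC) with $s=1$ and (1) is the incremental gradient method for two quadratics. Its error is at least

$$\frac{c}{\sqrt n\,\log(n+1)}$$

for every $n\ge1$, every ordering and all stepsizes in $[0,1]$. Thus no ordering gains more than a logarithm over independent sampling. Theorem 3 shows that square summability is the exact limit of such examples.

## 2 A projected RM-type algorithm

All statements are pathwise, so we treat the $v_n$ as given vectors. Let $B$ be the closed unit ball. A vector $e$ is *normal* to $G$ at $\theta$ if $\langle e,x-\theta\rangle\le0$ for all $x\in G$. Put

$$t_n=\sum_{i<n}a_i,\qquad m(n)=\min\{k:t_k\ge t_n+1\}.$$

We use the following assumptions.

**(B1)** $0<a_n\le1$ and $\sum a_n=\infty$.

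**(B2)** $G$ is a convex body, that is, compact and convex with nonempty interior. At some $\theta^*\in G$, the vector $\nu=h(\theta^*)$ is normal to $G$. There are $\mu,M>0$ such that, for $\theta\in G$,

$$|h(\theta)-\nu|\le M|\theta-\theta^*|,\qquad \langle h(\theta)-\nu,\theta-\theta^*\rangle\le-\mu|\theta-\theta^*|^2 .$$

**(B3)** There is a nonincreasing sequence $\delta_n\to0$ such that $a_n\le\delta_n$ and $|\sum_{i=n}^{k-1}v_i|\le\delta_n$ for $n\le k\le m(n)$.

**(B4)** For some $C_0$ and $\kappa\in(0,\mu)$, we have $\delta_n\le C_0e^{\kappa(t_k-t_n)}\delta_k$ whenever $k\ge n$.

Assumption (B3) is the stepsize and noise condition of [1], [2], with a name given to its rate. Assumption (B4) can always be arranged by enlarging $\delta_n$. The function $h$ may be discontinuous away from $\theta^*$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Then $\omega(t)/t$ is nonincreasing.

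**Theorem 1:** *Assume (B1)–(B4).*

*(a) We have $|\theta_n-\theta^*|=o(\sqrt{\delta_n})$.*

*(b) If (KC) holds and the $\nabla q_i$ have modulus of continuity $O(\omega)$ near $\theta^*$, then $|\theta_n-\theta^*|=O(\sqrt{\delta_n\omega(\delta_n)})$.*

*(c) Let $R^r$ be the space of symmetric matrices of a given order, with the Frobenius norm. If $G$ agrees near $\theta^*$ with the positive semidefinite cone, then $|\theta_n-\theta^*|=O(\delta_n^{2/3})$. If moreover $\theta^*-\nu$ is positive definite, the error is $O(\delta_n)$.*

*(d) If $r=2$, then $|\theta_n-\theta^*|=O(\delta_n)$.*

The proof compares (1) with an algorithm that has the same noise, a constant drift and a simpler constraint set.

Translate so that $\theta^*=0$. Fix a ball $p+\rho B\subset G$ and a number $\lambda\in(\kappa,\mu)$. On a window $n\le k\le m(n)$, write $\delta=\delta_n$ and $V_k=\sum_{i=n}^{k-1}v_i$. Constants $c,C>0$ do not depend on the window.

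**Lemma 1:** *Let $K\supset G$ be closed and convex, let $x_n\in K$, and define*

$$x_{k+1}=\pi_K(x_k+a_k\nu+v_k),\qquad \Gamma=\max_{n\le k\le m(n)}\big(|x_k|^2+\operatorname{dist}(x_k,G)\big). \tag{2}$$

*For all large $n$, with $C$ independent of $K$ and $x_n$,*

$$|\theta_k|\le e^{-\lambda(t_k-t_n)}|\theta_n|+C\sqrt\Gamma,\qquad n\le k\le m(n). \tag{3}$$

**Proof:** The vector $e_k=\theta_k+a_kh(\theta_k)+v_k-\theta_{k+1}$ is normal to $G$ at $\theta_{k+1}$. Similarly, $e_k'=x_k+a_k\nu+v_k-x_{k+1}$ is normal to $K$ at $x_{k+1}$.

We first bound $\sum|e_k|$ by the interior ball argument of [5]. Let $z_k=\theta_k-V_k-p$, so that $z_{k+1}+e_k=z_k+a_kh(\theta_k)$. If $\delta\le\rho/2$, then $\langle e_k,z_{k+1}\rangle\ge\rho|e_k|/2$. Hence

$$|z_{k+1}|^2+\rho|e_k|\le|z_k+a_kh(\theta_k)|^2\le|z_k|^2+Ca_k .$$

Since $t_{m(n)}-t_n\le2$, the sum of the $|e_k|$ over the window is at most $C$.

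Next let $D_k=\theta_k-x_k$. Then

$$D_{k+1}+e_k-e_k'=D_k+a_k(h(\theta_k)-\nu).$$

We have $\langle e_k',D_{k+1}\rangle\le0$ because $\theta_{k+1}\in K$. We also have $\langle e_k,D_{k+1}\rangle\ge-|e_k|\operatorname{dist}(x_{k+1},G)$. Squaring and using (B2), we get

$$|D_{k+1}|^2\le|D_k|^2+a_k\big[-(2\mu-a_kM^2)|\theta_k|^2+2M|\theta_k||x_k|\big]+2\Gamma|e_k| .$$

If $\delta M^2\le\mu-\lambda$, Young's inequality bounds the bracket by $-2\lambda|D_k|^2+C|x_k|^2$. Iterating gives

$$|D_k|^2\le e^{-2\lambda(t_k-t_n)}|D_n|^2+C\Gamma,$$

which implies (3). Q.E.D.

**Proof of Theorem 1:** We begin with two reductions.

*From windows to rates.* Let $\Omega>0$ be a function with $\Omega(\delta)/\delta$ nonincreasing. Suppose that for every large $n$ some choice in (2) gives $\sqrt\Gamma\le\Omega(\delta_n)$. We claim that

$$\limsup_k\ |\theta_k|/\Omega(\delta_k)\le C, \tag{4}$$

where $C$ does not depend on $\Omega$.

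Take $n_0$ large and put $n_{j+1}=m(n_j)$. For $n_j\le k\le n_{j+1}$, repeated use of (3) gives

$$|\theta_k|\le e^{-\lambda(t_k-t_{n_0})}|\theta_{n_0}|+C\sum_{i=0}^je^{-\lambda(t_k-t_{n_i})}\Omega(\delta_{n_i}).$$

By (B4), $\Omega(\delta_{n_i})\le C_0e^{\kappa(t_k-t_{n_i})}\Omega(\delta_k)$. The case $i=0$ shows that the first term is $o(\Omega(\delta_k))$. Since $t_k-t_{n_i}\ge j-i$ and $\lambda>\kappa$, the sum is at most $C\Omega(\delta_k)$. This proves (4).

*A comparison cone.* Let $N$ be the normal cone of $G$ at $0$, and let $F$ be the face of $N$ that contains $\nu$ in its relative interior. Put $L=\operatorname{span}F$, and let $P$ be the orthogonal projection onto $L$. In (2), take

$$K=\{x:\langle e,x\rangle\le0\text{ for all }e\in F\}.$$

This cone contains $G$, is invariant under translation by $L^\perp$, and has all its normals in $F$. Since $\nu$ is relatively interior to $F$, we have $\langle\nu,x\rangle\le-c|Px|$ on $K$.

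First let $x_n=0$. We show that $|x_k|\le C_1\delta$ on the window. Since $e_k'\in L$, we have $(I-P)x_k=(I-P)V_k$. For the other component, put

$$z_k=P(x_k-V_k-\delta p/\rho).$$

The point $V_{k+1}+\delta p/\rho$ lies in $K$, so $\langle e_k',z_{k+1}\rangle\ge0$. Also $z_{k+1}+e_k'=z_k+a_k\nu$. As $a_k\le\delta$, it follows that

$$|z_{k+1}|^2\le|z_k+a_k\nu|^2\le|z_k|^2+a_k(C\delta-2c|z_k|).$$

Thus $|z_k|$ starts at $O(\delta)$, grows by at most $\delta|\nu|$ in one step, and cannot grow when it exceeds $C\delta/(2c)$. The bound on $|x_k|$ follows.

Starting instead from $x_n=b\in L^\perp$ translates the whole sequence by $b$. With $\tau=C_1\delta$, we obtain

$$\sqrt\Gamma\le|b|+\tau+\sqrt{d(b,\tau)},\qquad d(b,\tau)=\sup_{x\in K\cap\tau B}\operatorname{dist}(b+x,G). \tag{5}$$

For (a)–(c), it remains to choose $b$.

*(a)* Fix $\eta>0$ and a finite $\eta$-net $x^1,\dots,x^l$ in $K\cap B$. Let $T$ be the closure of $\bigcup_{t>0}tG$; its polar is $N$. The polar of the cone

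$$\mathcal C=T^l+\{(b,\dots,b):b\in L^\perp\}$$

consists of the $(e^1,\dots,e^l)\in N^l$ with $\sum e^i\in L$. Because $F$ is a face, $N\cap L=F$, and a sum of elements of $N$ lies in $F$ only if every term does. Hence all $e^i\in F$, and $\sum\langle e^i,x^i\rangle\le0$. By the bipolar theorem, $(x^1,\dots,x^l)$ lies in the closure of $\mathcal C$.

The sets $tG$ increase with $t$. So there are $b_1\in L^\perp$ and $t>0$ with $\operatorname{dist}(x^i+b_1,tG)\le\eta$ for all $i$. This gives $d(\tau b_1,\tau)\le2\eta\tau$ for $\tau\le1/t$. By (5), $\sqrt\Gamma\le2\sqrt{\eta\tau}$ for small $\tau$. Apply (4) and let $\eta\to0$.

*(b)* If $0$ is interior to $G$, then $d(0,\tau)=0$ for small $\tau$. Otherwise let $\mathcal I$ be the active set at $0$, and put $g_i=\nabla q_i(0)$. The independent vectors $g_i$, $i\in\mathcal I$, generate $N$. Those with $i$ in some subset $\mathcal J$ generate $F$. Choose $b_1,b_2$ with

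$$\langle g_i,b_1\rangle=0\ \ (i\in\mathcal J),\qquad \langle g_i,b_1\rangle=-|g_i|\ \ (i\in\mathcal I\setminus\mathcal J),\qquad \langle g_i,b_2\rangle=-1\ \ (i\in\mathcal I).$$

Then $b_1\in L^\perp$. For small $\tau$, $x\in K\cap\tau B$ and $0\le t\le\tau$, Taylor's formula gives

$$q_i(\tau b_1+x+tb_2)\le-t+C\tau\omega(\tau),\qquad i\in\mathcal I.$$

The inactive constraints stay negative. Taking $t=C\tau\omega(\tau)$ shows that $d(\tau b_1,\tau)=O(\tau\omega(\tau))$. Since $\tau=O(\omega(\tau))$, we can apply (4) with $\Omega(\delta)=C\sqrt{\delta\omega(\delta)}$.

*(c)* Let $X$ be the matrix $\theta^*$ before translation, and put $Z=-\nu$. Then $Z\succeq0$ and $XZ=0$. If $\Pi$ is the projector onto the range of $Z$, then

$$F=\{-Y:Y=\Pi Y\Pi\succeq0\},\qquad K=\{x:\Pi x\Pi\succeq0\}.$$

Take $b=\tau^{2/3}(I-\Pi)\in L^\perp$ and $x\in K\cap\tau B$. Write $X+b+x$ in blocks according to $\ker Z\oplus\operatorname{range}Z$. For small $\tau$, the first diagonal block is at least $\frac12\tau^{2/3}I$. The second is positive semidefinite, and the off-diagonal block has norm at most $\tau$. By the Schur complement criterion, adding $2\tau^{4/3}\Pi$ makes the matrix positive semidefinite. Thus $d(b,\tau)=O(\tau^{4/3})$, and (4), (5) give the first claim.

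If $X+Z$ is positive definite, take $b=0$. The first block is then at least $cI$, and the same argument gives $d(0,\tau)=O(\tau^2)$.

*(d)* If $\nu=0$, then $F=\{0\}$, and $b=\tau p/\rho$ gives $d(b,\tau)=0$ for $\tau\le\rho$. Otherwise choose orthonormal coordinates $(u,y)$ with $\nu=(0,-|\nu|)$, so that $G\subset\{y\ge0\}$.

We claim that there are $A_1,A_2\ge0$ with $A_1A_2<1$ such that every normal $e$ at a point $x=(u,y)\in G$ near $0$ satisfies

$$e^y<0\ \Rightarrow\ y\le A_1|u|,\qquad e^uu<0\ \Rightarrow\ |u|\le A_2y. \tag{6}$$

Suppose first that the interior of $G$ meets the $y$-axis. An interior ball centered on that axis gives $e^y\le-c|e|$ near $0$. Then $\langle e,x\rangle\ge0$ gives $e^uu\ge c|e|y$. So (6) holds with $A_1=1/c$ and $A_2=0$.

Otherwise we may assume $G\subset\{u\ge0,\ y\ge0\}$. Choose two interior points with slopes $A_1<1/A_2$. For $x$ near $0$, both $(u,A_1u)$ and $(A_2y,y)$ lie in $G$. Hence $e^y(y-A_1u)\ge0$ and $e^u(u-A_2y)\ge0$, which proves (6).

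Now use (2) with $K=G$ and $x_n=0$. Suppose $x_n,\dots,x_k$ lie in the neighborhood where (6) holds. Let $U$ and $Y$ be the largest values of $|u|$ and $y$ among these points. Just after a projection raises $y$, we have $y\le A_1U$. Until the next such projection, only the noise can raise $y$, and by at most $2\delta$ in total. Thus $Y\le A_1U+2\delta$. The same argument for $u$ and $-u$ gives $U\le A_2Y+2\delta$. Therefore $U+Y\le C\delta$.

Each step has length at most $(|\nu|+2)\delta$. So, for small $\delta$, induction shows that the sequence stays in the neighborhood throughout the window. Hence $\sqrt\Gamma\le C\delta$, and (4) applies. Q.E.D.

## 3 Lower bounds for all stepsizes and orderings

Let $r=3$ and write $\theta=(u,w,y)$. Take $h(\theta)=(0,0,-1)-\theta$ and $v_n=a_n(0,\xi_n,0)$. Then (1) becomes

$$\theta_{n+1}=\pi_G\big((1-a_n)\theta_n+a_n(0,\xi_n,-1)\big),\qquad\theta_0=(1,0,0). \tag{7}$$

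A *schedule* is any sequence $(a_n,\xi_n)\in[0,1]\times\{-1,1\}$. It may be random, adaptive or tuned to a horizon. Thus (7) is the projected incremental gradient method for the two functions $\frac12|\theta-(0,\pm1,-1)|^2$, used in an arbitrary order.

Call a convex body *admissible* if it lies in $\{y\ge0\}$ and contains $0$ and $\theta_0$. For such a body, (B2) holds with $\theta^*=0$ and $\mu=M=1$. In particular, the error is at least $u_n$. The schedule

$$a_n=2/(n+2),\qquad\xi_n=(-1)^n \tag{8}$$

satisfies (B1), (B3) and (B4), with $\delta_n=a_n$ and $\kappa=1/2$. So Theorem 1 applies to it with $\delta_n$ of order $1/n$.

**Theorem 2:** *In each case below, there are an admissible $G$ and a constant $c>0$ such that the stated bound holds for (7) under every schedule.*

*(a) Let $\epsilon_n>0$ be nonincreasing with $\sum\epsilon_n^2<\infty$. Then $G$ satisfies (KC) with $s=1$, and $u_n\ge c\epsilon_n$ for all $n\ge1$.*

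*(b) Let $0<\alpha<1$. Then $G$ satisfies (KC) with one constraint that is locally $C^{1,\alpha}$, and $u_n\ge cn^{-(1+\alpha)/2}$ for all $n\ge1$.*

*(c) Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. Then $G$ satisfies (KC) with one constraint whose gradient locally has modulus $O(\omega)$, and $u_n\ge c\sqrt{\omega(1/n)/n}$ for infinitely many $n$.*

*(d) $G$ is the intersection of $2B$ with the cone of positive semidefinite $2\times2$ matrices, and $u_n\ge cn^{-2/3}$ for all $n\ge1$.*

By Theorem 1, the schedule (8) attains the orders in (b), (c) and (d). Since $\omega$ may tend to zero arbitrarily slowly, (c) also shows that the $o(\sqrt{\delta_n})$ in Theorem 1(a) cannot be replaced by any fixed smaller order.

In each example, the boundary is a valley that widens in the $u$ direction. The noise drives the iterate against its two walls. The projections from the two walls push $w$ in opposite directions, but both increase $u$. The next lemma shows that no schedule avoids this.

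**Lemma 2:** *Let $G$ be admissible, let $\ell\ge1$ be an integer, and let $0<\epsilon\le1$. Suppose that whenever $\theta=(u,w,y)\in G\cap\sqrt2B$ and $-E$ is normal to $G$ at $\theta$, we have:*

*(i) $E^u\ge0$;*

*(ii) if $0\le u\le\epsilon$ and $E^u<\epsilon E^y$, then $|w|+4y\le1/(8\ell)$ and $|E^w|\le E^y/4$.*

*Then $u_\ell\ge\epsilon/52$ for every schedule. Also $u_n\ge\epsilon/52$ whenever $a_0,\dots,a_{n-1}\ge1/\ell$.*

**Proof:** Write $a=a_k$ and

$$\theta_{k+1}=(1-a)\theta_k+a(0,\xi_k,-1)+E,$$

where $-E$ is normal at $\theta_{k+1}$. Since $(1-a)\theta_k\in G$,

$$|E|\le\sqrt2a,\qquad|\theta_{k+1}-(1-a)\theta_k|\le\sqrt2a. \tag{9}$$

Thus all iterates lie in $\sqrt2B$, and (i) gives $u_{k+1}\ge(1-a)u_k\ge0$. Define

$$U_k=\min(u_k/\epsilon,1),\qquad W_k=|w_k|+4y_k,\qquad\Psi_k=13U_k-W_k .$$

We always have $W_k\ge0$ and $U_{k+1}\ge(1-a)U_k$. We claim that

$$\Psi_{k+1}\ge(1-a)\Psi_k+\frac a2-\frac1{4\ell}. \tag{10}$$

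There are three cases.

First, suppose $u_{k+1}>\epsilon$ or $E^u\ge\epsilon a/2$. Then $U_{k+1}\ge(1-a)U_k+a/2$. By (9), $W_{k+1}\le(1-a)W_k+\sqrt{34}\,a$. Since $\sqrt{34}<6$, (10) follows.

Second, suppose $E^y\le a/2$. Then $y_{k+1}\le(1-a)y_k-a/2$, while $|w_{k+1}|\le(1-a)|w_k|+\sqrt2a$. Hence $W_{k+1}\le(1-a)W_k-a/2$, which gives (10).

In the remaining case, $u_{k+1}\le\epsilon$ and $E^u<\epsilon a/2<\epsilon E^y$. By (ii) and (9), $W_{k+1}\le1/(8\ell)$ and $|E^w|\le a/2$. The identity $w_{k+1}=(1-a)w_k+a\xi_k+E^w$ then gives

$$(1-a)W_k\ge(1-a)|w_k|\ge\frac a2-\frac1{8\ell}.$$

So $W_{k+1}\le(1-a)W_k-a/2+1/(4\ell)$, and (10) holds again.

Since $\Psi_0=13$, induction in (10) gives $\Psi_k\ge\frac12-\frac k{4\ell}$. In particular, $\Psi_\ell\ge1/4$. Also, (10) preserves the inequality $\Psi_k\ge1/4$ at every step with $a\ge1/\ell$. Finally, $\Psi_k\ge1/4$ implies $u_k\ge\epsilon/52$. Q.E.D.

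**Proof of Theorem 2:** Parts (a)–(c) use one construction. Let $\Phi$ be the convex $C^1$ function with $\Phi(0)=0$ and $\Phi'(t)=\min(t_+,1)$. Put $\sigma_j=2^{-j}/32$ for $j\ge0$. Let $\beta_j\ge0$ satisfy

$$\sum_j\big(\beta_j+2\beta_j^2/\sigma_j\big)\le1/8, \tag{11}$$

and define

$$f(u,w)=\sum_{j:\beta_j>0}\beta_j^2\left[\Phi\Big(\frac{2w}{\sigma_j}-\frac u{\beta_j}\Big)+\Phi\Big(-\frac{2w}{\sigma_j}-\frac u{\beta_j}\Big)\right]. \tag{12}$$

Every term vanishes at the origin, and the series of gradients converges uniformly by (11). Thus $f$ is nonnegative, convex and $C^1$. Moreover,

$$f_u\le0,\qquad |f_w|\le1/8,\qquad f(u,0)=0\ \text{ for }u\ge0.$$

Set

$$q(\theta)=f(u,w)-y+(|\theta|^2-4)_+^2,\qquad G=\{q\le0\}.$$

The function $q$ is convex and $C^1$, tends to infinity with $|\theta|$, and satisfies $q(0,0,1)<0$. Its gradient therefore does not vanish on $\{q=0\}$. So $G$ is admissible and satisfies (KC) with $s=1$.

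In $\{|\theta|<2\}$, the set $G$ is the epigraph of $f$. A nonzero vector $E$ in Lemma 2 occurs only where $y=f(u,w)$, and is a positive multiple of $(-f_u,-f_w,1)$. This gives (i) and $|E^w|\le E^y/4$.

Let $2^j\le\ell<2^{j+1}$ and $\epsilon=\beta_j>0$. Suppose $0\le u\le\beta_j$ and $E^u<\beta_jE^y$, so that $-f_u<\beta_j$. If $|w|\ge\sigma_j$, one argument of $\Phi$ in the $j$th term is at least one. This would give $-f_u\ge\beta_j$. Hence $|w|<\sigma_j$. Also $y=f(u,w)\le|w|/8$, so

$$|w|+4y\le2\sigma_j\le1/(8\ell).$$

This verifies (ii), and Lemma 2 yields

$$u_\ell\ge\beta_j/52\qquad(2^j\le\ell<2^{j+1}). \tag{13}$$

*(a)* Take $\beta_j=\eta\,\epsilon_{2^j}$. By Cauchy's condensation test, $\sum2^j\epsilon_{2^j}^2<\infty$, and consequently $\sum\epsilon_{2^j}<\infty$. So (11) holds for small $\eta>0$. Now use (13) and the monotonicity of $\epsilon_n$.

*(b), (c)* In (b), put $\omega(t)=t^\alpha$. Choose an infinite set $\Lambda$ of indices along which $\omega(2^{-j})$ decreases at least geometrically and $2^j\omega(2^{-j})$ increases at least geometrically. In (b), take all indices. In (c), take a sufficiently sparse set. Put

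$$\beta_j=\eta\sqrt{2^{-j}\omega(2^{-j})}\quad(j\in\Lambda),\qquad\beta_j=0\quad(j\notin\Lambda).$$

Again (11) holds for small $\eta>0$, and (13) gives the stated lower bounds.

It remains to check the regularity. The gradient of the $j$th term of (12) is bounded by $C\omega(2^{-j})$ and has Lipschitz constant at most $C2^j\omega(2^{-j})$. At two points a distance $t$ apart, the values of $\nabla f$ therefore differ by at most

$$C\sum_{j\in\Lambda,\ 2^{-j}\le t}\omega(2^{-j})+Ct\sum_{j\in\Lambda,\ 2^{-j}>t}2^j\omega(2^{-j})\le C\omega(t).$$

Here each sum is bounded by a constant times its largest term. The other terms of $q$ have locally Lipschitz gradients.

*(d)* Identify $(u,w,y)$ isometrically with the matrix

$$\begin{pmatrix}u&w/\sqrt2\\ w/\sqrt2&y\end{pmatrix}.$$

The cone is then $\{u\ge0,\ y\ge0,\ w^2\le2uy\}$, and $G$ is admissible. If $|\theta|<2$ and $-E$ is normal at $\theta$, then $E\succeq0$ and $E\theta=0$ as matrices. Therefore

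$$E^u\ge0,\qquad(E^w)^2\le2E^uE^y,\qquad E^uu=E^yy .$$

If $u\le\epsilon$ and $E^u<\epsilon E^y$, it follows that

$$y\le\epsilon^2,\qquad |w|\le\sqrt2\,\epsilon^{3/2},\qquad |E^w|\le\sqrt{2\epsilon}\,E^y.$$

So Lemma 2 applies with $\epsilon=\ell^{-2/3}/32$. Q.E.D.

In (a), (b) and (d), the bounds decrease in $n$ and concern a coordinate that stays positive. They therefore hold for every convex combination of $\theta_0,\dots,\theta_n$, so averaging the iterates does not help.

The exponents are also sharp at other noise levels. Take any nonincreasing $a_n=\delta_n\to0$ in $(0,1]$ and alternate the signs, so that (B3) holds. Apply the second conclusion of Lemma 2 with $\ell=\lceil1/\delta_n\rceil$. It gives $u_n\ge c\delta_n^{(1+\alpha)/2}$ in (b) and $u_n\ge c\delta_n^{2/3}$ in (d).

Finally, we show that the summability condition in Theorem 2(a) is necessary. The proof combines the usual descent inequality for alternating projections (compare [13]) with Hardy's inequality.

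**Theorem 3:** *Let $G\subset R^r$ be closed and convex, let $\nu$ be normal to $G$ at $0\in G$, and let $\zeta\in R^r$. In (1), take $h(\theta)=\nu-\theta$, $a_n=1/(n+1)$ and $v_n=(-1)^na_n\zeta$. Then*

$$\sum_{n\ge1}|\theta_n|^2\le4|\zeta|^2. \tag{14}$$

*Consequently, a positive nonincreasing sequence $\epsilon_n$ is square summable if and only if there are an admissible $G$ and $c>0$ such that (7) satisfies $|\theta_n|\ge c\epsilon_n$ for every schedule and every $n\ge1$.*

**Proof:** Put $\zeta_n=(-1)^n\zeta$, $S_n=n\theta_n$ for $n\ge0$, and $S_{-1}=0$. Then $S_{n+1}$ is the projection of $X_n=S_n+\nu+\zeta_n$ onto $(n+1)G$. This set also contains $S_{n-1}$. For $n\ge-1$, define

$$Q_n=|S_{n+1}-S_n-\zeta_n|^2-2\langle\nu,S_{n+1}+S_n\rangle .$$

Then $Q_n\ge0$ and $Q_{-1}=|\zeta|^2$. The projection inequality and the relation $\zeta_{n-1}=-\zeta_n$ give, for $n\ge0$,

$$|S_{n+1}-S_{n-1}|^2\le|S_{n-1}-X_n|^2-|S_{n+1}-X_n|^2=Q_{n-1}-Q_n .$$

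Thus the numbers $d_k=|S_k-S_{k-2}|$ satisfy $\sum_{k\ge1}d_k^2\le|\zeta|^2$. Also $|\theta_n|\le\frac1n\sum_{k=1}^nd_k$. Now (14) follows from Hardy's inequality

$$\sum_{n\ge1}\Big(\frac1n\sum_{k=1}^nd_k\Big)^2\le4\sum_{k\ge1}d_k^2.$$

The last assertion follows from (14) and Theorem 2(a). Q.E.D.

## 4 Conclusions

The analogy between projected and unprojected algorithms in [1] does not extend to pathwise rates, even for an affine mean field. Under (B1)–(B4), the rate $\delta_n$ is preserved in the plane, and under (KC) with Lipschitz constraint gradients. Already in $R^3$, the worst-case exponent is $(1+\alpha)/2$ for $C^{1,\alpha}$ constraints with $0<\alpha<1$, $2/3$ for the semidefinite cone, and $1/2$ under (KC) alone.

The lower bounds concern projection at every step with stepsizes at most one. The exact square summability threshold is proved for the two-valued model (7); we make no such claim for general noise.

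## References

[1] Y. Choo, Convergence analysis of stochastic recursive algorithms (DI기법에 의한 스토캐스틱 순환적 알고리즘의 수렴분석), Hongik University.

[2] H.J. Kushner and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer-Verlag, 1978.

[3] H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer, 2002.

[4] M. Gürbüzbalaban, A. Ozdaglar and P.A. Parrilo, Convergence rate of incremental gradient and incremental Newton methods, SIAM J. Optim., vol. 29, pp. 2542–2565, 2019.

[5] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J., vol. 9, pp. 163–177, 1979.

[6] A. Nedić and D.P. Bertsekas, Convergence rate of incremental subgradient algorithms, in *Stochastic Optimization: Algorithms and Applications*, Kluwer, 2001.

[7] P. Dupuis and H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep., vol. 35, pp. 31–62, 1991.

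[8] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, 1996.

[9] A. Sharifnassab and S.J. Golestani, When do trajectories have bounded sensitivity to cumulative perturbations?, arXiv:1905.11746.

[10] K. Mishchenko, A. Khaled and P. Richtárik, Proximal and federated random reshuffling, arXiv:2102.06704.

[11] J. Cha, J. Lee and C. Yun, Tighter lower bounds for shuffling SGD: random permutations and beyond, Proc. ICML, 2023.

[12] Z. Liu and Z. Zhou, Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization, Proc. ICML, 2025, arXiv:2505.23056.

[13] H.H. Bauschke and J.M. Borwein, Dykstra's alternating projection algorithm for two sets, J. Approx. Theory, vol. 79, pp. 418–443, 1994.
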